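# Dual Learnability in Everywhere Learning Is Characterized by Helly Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Everywhere learning trains a model under constraints that must hold at almost every data point. Boero, Hounie, Chamon and Ribeiro showed that its dual value can be learned from samples if the losses converge uniformly and the multipliers are bounded or clipped. We give necessary and sufficient conditions, for arbitrary hypothesis classes and bounded losses. The clipped dual value is learnable if and only if any group of data points can be replaced by boundedly many of its members, with the other data held fixed, without noticeably lowering the value. The number of members needed, the *relative Helly number*, determines the sample complexity up to logarithmic factors, powers of the accuracy, and a logarithmic change of scale that is unavoidable. The theorem covers the optimal value of every bounded stochastic program. Without clipping, a colorful Helly number decides whether bounded multipliers make the empirical dual converge. Finally, the relative Helly number also governs the learning of predictors, up to the bit length of one example.

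## I. Introduction

We determine when the dual value of an *everywhere learning* problem can be learned from samples. In such a problem, a predictor minimizes an expected loss subject to a constraint at almost every data point. Boero, Hounie, Chamon and Ribeiro [1] prove that the empirical dual value approaches the statistical one under two conditions. The losses must converge uniformly over the hypothesis class, and the multipliers must be bounded, either by assumption or by clipping. Their guarantees for predictors are deduced from this convergence of values.

These conditions do not explain what makes a problem learnable. Uniform convergence asks the sample to evaluate every predictor correctly. The dual only needs the sample to contain enough constraints to force the right value. The first requirement can fail for bounded convex losses in two variables [8], for which the clipped dual value is always learnable (Example 1).

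Our main result is that the right quantity counts constraints rather than predictors. We ask how many representatives of a group of data points are needed to keep the problem as hard as the whole group makes it (Definition 2). The clipped dual is learnable exactly when this number is finite at every accuracy, and the sample complexity is nearly linear in it (Theorem 1). No convexity, smoothness, or complexity assumption is made. To our knowledge, this is the first combinatorial characterization of when the optimal value of a general stochastic program can be estimated.

The difficulty is that good representatives are chosen with full knowledge of the distribution, and a random sample will rarely contain them. There is also no small class of predictors over which to take a union bound. We instead take a union bound over sparse weightings of the data. This shows that the value survives an independent random perturbation of all the weights (Lemma 2). Logarithmically many such perturbations turn hand-picked representatives into an ordinary sample (Lemma 3).

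We then treat the unclipped dual. Bounded near-optimal multipliers are necessary for the empirical rule to converge uniformly, and a colorful Helly number decides whether samples recover what bounded multipliers certify (Theorem 2). Last, we return to predictors. Problems with $b$-bit examples are learnable from $\mathrm{poly}(b,1/\epsilon)$ samples if and only if their relative Helly numbers are $\mathrm{poly}(b,1/\epsilon)$ (Theorem 3).

### A. Related Work

**Constrained Learning.** The guarantees in [1]–[3] rest on uniform convergence. Rahimi, Pougkakiotis and Kalogerias [4] treat constraints in expectation over growing kernel balls, with distribution-dependent sample sizes. Boero, Nixon and Ribeiro [5] study how to learn the multiplier function. These works give sufficient conditions.

**General Learning.** Uniform convergence is characterized by scale-sensitive dimensions [6], but it is not necessary for learning [7], [8]. Learning a predictor is equivalent to the existence of a stable, asymptotically risk-minimizing rule [7], and to approximate compression [9]. It also implies convergence of the empirical optimal value [7]. No dimension of finite character can provably characterize it in general [10]. Theorem 1 shows that values, unlike predictors, do admit one. For Boolean classes, Kothari and Livni [11] relate agnostic learning to refutation, and Blais, Ferreira Pinto and Harms [12] bound the complexity of testing from below by VC-type parameters.

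**Helly Numbers.** Helly's theorem underlies convex scenario optimization [14], and a Helly number controls the optimality of proper learning for VC classes [15]. Two geometric results are closest to ours. Ivanov [16] shows that a Banach space has an approximate Helly property exactly when Maurey's sampling argument works in it. Holmsen [17] derives fractional Helly theorems from colorful ones, and Theorem 2 is a statement of that kind.

**Techniques.** We borrow the union bound of sample compression [18] and the idea of repeated random halving from sparsification [19]. The lower bound against arbitrary rules adapts the moment-matching method of [13], as used in [12]. Theorem 3 uses the entropy argument of correlation rounding [20].

## II. Almost Everywhere Learning and Its Values

Let $\mathcal H$ and $\mathcal Z$ be arbitrary nonempty sets, with losses $\ell_0:\mathcal H\times\mathcal Z\to[0,1]$ and $\ell:\mathcal H\times\mathcal Z\to[-1,1]$. Given distributions $\mathcal D_0$ and $\mathcal D$, write $J(f)=\mathbb E_{\mathcal D_0}\ell_0(f,z)$. The everywhere learning problem is
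$$P^\star=\inf\{J(f):\ f\in\mathcal H,\ \ \ell(f,z)\le 0\ \ \mathcal D\text{-a.e.}\}.$$

As in [10], distributions and measures have finite but arbitrarily large support; Remark 1 relaxes this. Measures are nonnegative unless stated otherwise. We write $|\mu|$ for total mass and $\langle r,\mu\rangle$ for the integral of $r$. The letter $C$ denotes absolute constants.

Identify a multiplier $\lambda$ with the measure $\mu=\lambda\mathcal D$. The dual function, clipped dual value, and dual value are
$$g(\mu)=\inf_{f\in\mathcal H}\{J(f)+\langle \ell(f,\cdot),\mu\rangle\},\qquad D^\star_\gamma=\max_{0\le\mu\le\gamma\mathcal D}g(\mu),\qquad D^\star=\sup_{\gamma}D^\star_\gamma .$$
The empirical value $\hat D^\star_\gamma$ is defined in the same way from $N$ samples of each distribution.

Only the clipped value has a nontrivial distribution-free theory. If $\mathcal D'$ has a larger $D^\star$ than $\mathcal D$, then $(1-t)\mathcal D+t\mathcal D'$ has at least that larger value for every $t>0$. For small $t$, samples cannot tell it from $\mathcal D$.

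### A. Learnability of optimal values

A *stochastic program* is a loss $\varphi:\mathcal A\times\Omega\to[0,1]$ on decisions and examples. Its value at a measure $\mu$ on $\Omega$ is
$$F(\mu)=\inf_{a\in\mathcal A}\langle\varphi(a,\cdot),\mu\rangle .$$
The function $F$ is concave and positively homogeneous, and it satisfies
$$F(\mu)\le F(\mu')+|(\mu-\mu')_+| .\tag{1}$$
In particular, it is monotone.

The clipped dual has this form. Let $\mathcal A$ be the finite mixtures of predictors, extend both losses linearly to mixtures, put $\Omega=\mathcal Z^2$, and set
$$\varphi(a,(z_0,z))=\frac{\ell_0(a,z_0)+\gamma[\ell(a,z)]_+}{1+\gamma}.\tag{2}$$
By the minimax theorem, $D^\star_\gamma=(1+\gamma)F(P)$ for every $P$ with marginals $\mathcal D_0$ and $\mathcal D$. Likewise $\hat D^\star_\gamma=(1+\gamma)F(P_N)$, where $P_N$ is the empirical measure of $N$ independent draws from $P$.

Independent samples of the marginals can be paired, and $2N$ pairs provide $N$ independent samples of each marginal. The two sampling models are therefore equivalent up to a factor of two. Conversely, every stochastic program is a rescaled clipped dual, by taking $\ell_0=0$ and $\ell=\varphi$.

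**Definition 1 (Value learnability).** A rule *has error $\epsilon$* if its output $\hat F$ satisfies $\mathbb E|\hat F-F(P)|\le\epsilon$ for every $P$. The value is *learnable* if, for each $\epsilon>0$, some rule with a fixed sample size has error $\epsilon$.

For the program (2) we call this *dual learnability*. The definition in [1] is phrased through a primal-dual pair, but Theorems 1 and 2 there are bounds on the value.

The empirical rule is governed by its bias,
$$\Delta(N)=\sup_P\,[F(P)-\mathbb EF(P_N)],\qquad N_{\rm emp}(\epsilon)=\min\{N:\Delta(N)\le\epsilon\}.$$
By concavity, $\mathbb EF(P_N)$ is nondecreasing in $N$ and at most $F(P)$. McDiarmid's inequality gives, with probability at least $1-\delta$,
$$|F(P_N)-F(P)|\le\Delta(N)+\sqrt{\ln(2/\delta)/(2N)} .\tag{3}$$

**Remark 1.** The bias bound $\Delta(N)$ holds for any distribution, continuous or not, whose empirical values are measurable and satisfy $\mathbb EF(P_m)\to F(P)$ at any speed. To see this, apply the bound to $P_m$ and let $m\to\infty$.

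## III. Dual Learning

### A. The relative Helly number

**Definition 2 (Relative Helly number).** For $\epsilon>0$, let $h(\epsilon)$ be the least positive integer $k$ with the following property, or $\infty$ if there is none. For all measures $\nu,\mu$ with $|\nu|+|\mu|=1$ and every $r:\Omega\to[0,1]$, there is a measure $q$ on at most $k$ points of $\operatorname{supp}\mu$ such that $|q|=|\mu|$ and
$$F(\nu+q)\ \ge\ F(\nu+\mu)+\langle r,q-\mu\rangle-\epsilon .\tag{4}$$

Here $\mu$ is the group being replaced and $\nu$ is the rest of the data. In the clipped dual, the $k$ representatives inherit the multiplier budget of their group. The definition involves no sampling, and its failure is always witnessed on a finite set.

The function $r$ plays the role of the witness levels in fat-shattering. It sharpens the bounds but is not essential.

**Remark 2.** Let $h^\circ$ be defined using only $r=0$. Then $h^\circ\le h$, and $h(2/j)\le j\,h^\circ(1/j^2)$ for every positive integer $j$. Indeed, split $\mu$ into $j$ parts on each of which $r$ varies by at most $1/j$, and replace the parts one at a time. The value drops by at most $1/j$, and $|\langle r,q-\mu\rangle|\le1/j$.

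### B. Necessary and sufficient condition for dual learnability

**Theorem 1 (Characterization of dual learnability).** *The value of a stochastic program, and in particular the clipped dual value, is learnable if and only if $h(\epsilon)<\infty$ for every $\epsilon>0$. More precisely, let $0<\epsilon<1$.*

1. *Put $T=\lceil16\ln(2h(\epsilon)/\epsilon^3)\rceil$ and $k=h(\epsilon/T)$. If these are finite, then*
$$N_{\rm emp}(5\epsilon)\le C\,\frac{k}{\epsilon^2}\,\ln^3\frac{2k}{\epsilon}.$$
2. *Always $N_{\rm emp}(\epsilon)\ge h(\epsilon)$. Any rule that has error $\epsilon$ with $n\ge12/\epsilon$ samples satisfies*
$$n\ln n\ge \epsilon\,h(3\epsilon)/C .$$

*Proof.* The argument consists of four lemmas, proved in Appendices A–D. The first exchanges the witness $r$ for randomness.

**Lemma 1 (Nearly unbiased representatives).** *Let $k\ge h(\eta)$. For all measures $\nu,\mu$, there is a finitely valued random measure $q$ of mass $|\mu|$, on at most $k$ points of $\operatorname{supp}\mu$, such that*
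$$\mathbb EF(\nu+q)\ge F(\nu+\mu)+|(\mathbb Eq-\mu)_+|-\eta\,|\nu+\mu| .$$

The points of $q$ may be arbitrarily dependent. The next lemma is the step that produces independence. Given points $\omega_1,\dots,\omega_n$, not necessarily distinct, we identify a vector $w\ge0$ with the measure $\sum_iw_i\delta_{\omega_i}$.

**Lemma 2 (Independent reweighting).** *Let $k\ge h(\eta)$ and $\Lambda=k\ln(2kn^2)$. Suppose $0\le 2s_i\le w_i\le\tau$ for all $i$. Let $\sigma_i$ be independent uniform signs, and write $\sigma s=(\sigma_is_i)_i$. Then*
$$\mathbb EF(w+\sigma s)\ge F(w)-\eta|w|-\tau-\sqrt{\tau|w|\Lambda/2}.$$

To prove it, we split the mass at random, keep one part, and replace the other by $k$ representatives. The representatives carry too little information to remember the split. They can therefore be decoupled from the part that was kept and then averaged out. Iterating gives the upper bound.

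**Lemma 3 (From representatives to samples).** *With $T$ and $k$ as in Theorem 1, for every $N$,*
$$\Delta(N)\le4\epsilon+6T\sqrt{k\ln(2kN/\epsilon)/N}.$$

**Lemma 4 (Necessity).** *If $\Delta(N)\le\epsilon$, then $h(\epsilon)\le N$. If some rule has error $\epsilon$ with $n\ge12/\epsilon$ samples, then $h(3\epsilon)\le Cn\ln(n)/\epsilon$.*

Since $T\le50\ln(2k/\epsilon)$, Lemma 3 gives part 1. Lemma 4 gives part 2. Together with (3), they give the equivalence. ∎

Theorem 1 says that independent sampling is nearly as economical as the best informed choice of constraints. For instance, suppose $h(\epsilon)$ is of order $d\,\epsilon^{-p}$. At any fixed small accuracy, the sample complexity is then $d$ up to polylogarithmic factors, both for the empirical dual and for the best possible rule.

### C. The dual without clipping

Theorem 1 of [1] concerns $D^\star$ when an optimal multiplier is bounded by $\gamma$, so that $D^\star=D^\star_\gamma$. We ask when the sample recovers every value that a bounded multiplier certifies.

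In this subsection $J$ is fixed and known. Replacing it by an estimate changes each value by at most the uniform error of that estimate. For a finite set $A\subseteq\mathcal Z$, let
$$v(A)=\sup\{g(\mu):\operatorname{supp}\mu\subseteq A\}.$$
The unclipped empirical dual value of a sample $S_N\sim\mathcal D^N$ is $v(S_N)$, which is at most $D^\star$.

**Assumption 1 (Strict feasibility).** *There are $\bar f\in\mathcal H$ and $\xi>0$ with $\ell(\bar f,z)\le-\xi$ for all $z$.*

**Definition 3 (Colorful Helly number).** Let $\kappa(\epsilon)$ be the least $k$ such that any $k$ nonempty finite sets $A_1,\dots,A_k$ contain points $z_i\in A_i$ with
$$v(\{z_1,\dots,z_k\})\ge\min_iv(A_i)-\epsilon .$$

**Theorem 2 (The unclipped empirical dual).** *Let Assumption 1 hold and let $0<\epsilon<1$.*

1. *For every $\mathcal D$ and $N$, we have $\mathbb Ev(S_N)\le D^\star_{N/\xi}$.*
2. *If $\gamma\ge1$ and $N\ge2\gamma\,\kappa(\epsilon)^3/\epsilon^2$, then $\mathbb Ev(S_N)\ge D^\star_\gamma-4\epsilon$ for every $\mathcal D$.*
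3. *If $\kappa(\epsilon)>\lceil N^2/\epsilon\rceil$, then $\mathbb Ev(S_N)\le D^\star_{1/\xi}-\epsilon/2$ for some $\mathcal D$.*

*Proof.* See Appendix E. ∎

By parts 2 and 3, the empirical dual reaches each $D^\star_\gamma$ at a distribution-free rate if and only if $\kappa$ is finite at every scale. In that case, parts 1 and 2 show that it converges to $D^\star$ uniformly on a family of distributions if and only if $D^\star_\gamma\to D^\star$ uniformly on that family. The bounded-multiplier assumption of [1] thus becomes necessary once optimal multipliers are replaced by near-optimal ones.

### D. Discussion

**Uniform convergence is not necessary.** The following example also explains the name of $h$.

**Example 1.** Let $\mathcal A\subset\mathbb R^p$ be compact and convex, and let $\varphi$ be convex and continuous in $a$. This covers (2) when both losses are convex and continuous on such a parameter set, since a mixture can be replaced by its mean. We claim that $h(\epsilon)\le p+1$ for every $\epsilon$.

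Given $\nu$, $\mu\neq0$ and $r$, define for $\omega\in\operatorname{supp}\mu$
$$\psi_\omega(a)=\langle\varphi(a,\cdot),\nu\rangle+|\mu|\,(\varphi(a,\omega)-r(\omega)).$$
Averaging over $\mu/|\mu|$ shows that $\max_\omega\psi_\omega(a)\ge t:=F(\nu+\mu)-\langle r,\mu\rangle$ for all $a$. The convex sets $\{\psi_\omega<t\}$ therefore have empty intersection, and by Helly's theorem so do at most $p+1$ of them. By the minimax theorem, some convex combination of the corresponding functions is at least $t$ everywhere. Its coefficients, multiplied by $|\mu|$, form a measure $q$ satisfying (4). ∎

Uniform convergence can fail here already for $p=2$ [8]. The factor $\epsilon^{-2}$ in Theorem 1 is also needed here. The loss $(1+a\omega)/2$ with $a\in[-1,1]$ and $\omega=\pm1$ has $h\le2$, while $\Delta(N)$ is of order $N^{-1/2}$.

**The fixed data $\nu$ and the change of scale are both necessary.** Conditional prediction with log loss shows this.

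**Example 2.** Let $m\ge4$, $L=\log_2(2m)$, and $\Omega=\mathbb N\times\{1,\dots,m\}$. Let $\mathcal A$ consist of all conditional distributions $a(y|x)$, with
$$\varphi(a,(x,y))=-\frac1L\log_2\Big(\frac{a(y|x)}2+\frac1{2m}\Big)\in[0,1].$$
At every point, the loss of the average of two predictors exceeds the smaller of their losses by at most $1/L$. Hence $F(\nu+\mu)\le F(\nu)+F(\mu)+1/L$ when $|\nu+\mu|=1$.

Draw $x$ from the marginal of $\mu/|\mu|$, and let $q$ be the restriction of $\mu$ to that $x$, rescaled to mass $|\mu|$. Then $\mathbb Eq=\mu$. Since $F$ is additive over distinct $x$, also $\mathbb EF(q)=F(\mu)$. As $F(\nu+q)\ge F(\nu)+F(q)$, inequality (4) holds on average with $\epsilon=1/L$. Thus $h(1/L)\le m$. If $\nu=0$, the same $m$ points suffice at every scale.

Nevertheless, the value is not learnable. For $P$ uniform on $\{1,\dots,M\}\times\{1,\dots,m\}$, we have $F(P)=1-1/L$. If the sampled $x$'s are distinct, then $F(P_N)\le1/L$. Letting $M\to\infty$ gives $\Delta(N)\ge1-2/L\ge1/3$ for every $N$. ∎

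Restricting Definition 2 to $\nu=0$ would therefore make Theorem 1 false. Taking $\epsilon=1/20$ and $m\to\infty$ shows that $T$ cannot be replaced by $o(\log h(\epsilon))$.

## IV. Primal Learnability

Values cannot determine the learnability of predictors on arbitrary domains. For the problem in [10] of covering a distribution by a finite set, $F\equiv0$ and $h\equiv1$, yet learnability is independent of ZFC. On a finite domain, the discrepancy is limited to the bit length of an example.

Let $N_{\rm pred}(\epsilon)$ be the least positive sample size at which a randomized rule returns $a\in\mathcal A$ with $\mathbb E\langle\varphi(a,\cdot),P\rangle\le F(P)+\epsilon$ for every $P$.

**Theorem 3 (From values to predictors).** *Let $2\le|\Omega|\le2^b$, and let $\epsilon$ and $k$ be as in Theorem 1. Then*
$$h(2\epsilon)\le\Big\lceil\frac{N_{\rm pred}(\epsilon)}{\epsilon}\Big\rceil\qquad\text{and}\qquad N_{\rm pred}(15\epsilon)\le C\,\frac{b\,k}{\epsilon^4}\,\ln^3\frac{2k}{\epsilon}.$$
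*Hence a sequence of programs with $b$-bit examples is learnable from $\mathrm{poly}(b,1/\epsilon)$ samples if and only if $h(\epsilon)\le\mathrm{poly}(b,1/\epsilon)$.*

*Proof.* See Appendix F. ∎

Applied to (2), Theorem 3 returns a mixture of predictors that nearly solves the relaxed primal problem. It also gives guarantees of the two-sided PACC type in [1] for a single predictor. Suppose $P^\star<\infty$, let $V(f)=\Pr_{\mathcal D}[\ell(f,z)>0]$, and take $\mathcal A=\mathcal H$ with the loss
$$\varphi(f,(z_0,z))=\frac{\ell_0(f,z_0)+2\gamma\,\mathbb I\{\ell(f,z)>0\}}{1+2\gamma}.$$
The relative Helly number is now that of this loss. The learned $\hat f$ satisfies $J(\hat f)+2\gamma V(\hat f)\le P^\star+\alpha$, where $\alpha\ge0$ and $\mathbb E\alpha\le15(1+2\gamma)\epsilon$. Since $\ell\le1$, every $f$ satisfies $J(f)+\gamma V(f)\ge D^\star_\gamma$. Subtracting, with $G=P^\star-D^\star_\gamma$, gives
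$$V(\hat f)\le\frac{G+\alpha}{\gamma},\qquad |J(\hat f)-P^\star|\le2G+\alpha .$$
Under the bounded-multiplier assumption of [1], $G$ is the duality gap. No uniform convergence has been used.

## V. Conclusions

Dual learnability is a Helly-type property. The clipped dual value can be learned exactly when groups of constraints have few representatives relative to the remaining data, and their number nearly determines the sample size. Without clipping, convergence of the empirical dual is decided by a colorful Helly number together with the size of near-optimal multipliers.

Some quantitative questions remain open. The bounds of Theorem 1 do not match in their powers of $\epsilon$, and those of Theorem 2 match only polynomially. The learner in Theorem 3 is not computationally efficient, and we do not know whether its dependence on $b$ is optimal.

## Appendix A. Proof of Lemma 1

The measures $q$ of mass $|\mu|$ on at most $k$ points of $\operatorname{supp}\mu$ form a compact set. Let $K$ be the convex hull of the pairs $(q,F(\nu+q))$, which is also compact.

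By Definition 2 and homogeneity, for each $r\in[0,1]^{\operatorname{supp}\mu}$ some $(\bar q,t)\in K$ satisfies
$$t-\langle r,\bar q-\mu\rangle\ge F(\nu+\mu)-\eta|\nu+\mu| .$$
The left side is affine in $r$ and in $(\bar q,t)$. By the minimax theorem, a single pair works for all $r$. This pair is the mean of a finitely valued random pair $(q,F(\nu+q))$. Taking $r=\mathbb I\{\bar q>\mu\}$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

We use the bounded differences inequality [21]. If changing the $i$th of several independent variables changes $X$ by at most $c_i$, then
$$\ln\mathbb Ee^{t(X-\mathbb EX)}\le \frac{t^2}{8}\sum_ic_i^2\qquad\text{for all }t\in\mathbb R.\tag{5}$$
The expected maximum of $M$ such centered variables is consequently at most $(\tfrac12\ln M\sum_ic_i^2)^{1/2}$.

**Splitting.** Put $\nu_\sigma=w-s+\sigma s$ and $\mu_\sigma=s-\sigma s$. Both are nonnegative, their sum is $w$, and $\mathbb E\mu_\sigma=s$. Given $\sigma$, draw $q$ from Lemma 1 applied to $(\nu_\sigma,\mu_\sigma)$. Let $\beta=\mathbb E|(\mathbb E[q\,|\,\sigma]-\mu_\sigma)_+|$. Lemma 1 and Jensen's inequality give
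$$\mathbb EF(\nu_\sigma+q)\ge F(w)+\beta-\eta|w|,\qquad |(\mathbb Eq-s)_+|\le\beta .\tag{6}$$

**Decoupling.** For a fixed measure $u$, define $\Phi(u)=\mathbb E_\sigma F(\nu_\sigma+u)$. This function is concave and satisfies (1).

Round the weights of $q$ down to multiples of $\tau/k$, obtaining $q^\circ\le q$ with $|q-q^\circ|\le\tau$. Since $|q|\le n\tau$, the measure $q^\circ$ lies in a fixed set of size at most $(n(kn+1))^k\le e^\Lambda$.

For each $u$ in that set, flipping $\sigma_i$ changes $F(\nu_\sigma+u)$ by at most $2s_i\le w_i$. Moreover, $\sum_iw_i^2\le\tau|w|$. Hence
$$\mathbb E\max_u\,[F(\nu_\sigma+u)-\Phi(u)]\le\sqrt{\tau|w|\Lambda/2},$$
and therefore
$$\mathbb EF(\nu_\sigma+q)\le\tau+\mathbb E\Phi(q^\circ)+\sqrt{\tau|w|\Lambda/2}.\tag{7}$$

**Averaging.** Monotonicity, concavity, (1) and (6) give
$$\mathbb E\Phi(q^\circ)\le\Phi(\mathbb Eq)\le\Phi(s)+\beta=\mathbb EF(w+\sigma s)+\beta .$$
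Substitute this in (7) and compare with (6). The terms $\beta$ cancel. ∎

## Appendix C. Proof of Lemma 3

Fix $P$ and $N$. Set
$$k_0=h(\epsilon)\le k,\qquad \eta=\epsilon/T,\qquad \tau=1/N,\qquad R=\lceil N/\epsilon\rceil,\qquad n=Rk_0 .$$

**A pool of representatives.** Lemma 1 at scale $\epsilon$, with $\nu=0$ and $\mu=P$, gives a random probability measure $q$ on at most $k_0$ points such that
$$\mathbb EF(q)\ge F(P)+\beta-\epsilon .$$
Here $\beta$ is the total variation distance between $P'=\mathbb Eq$ and $P$.

Let $q_1,\dots,q_R$ be independent copies of $q$, and let $w=\frac1R\sum_jq_j$. List $w$ as $R$ rows of $k_0$ labeled points, padding with zero weights. Then $|w|=1$ and $w_i\le1/R\le\tau$. By concavity,
$$\mathbb EF(w)\ge F(P)+\beta-\epsilon .\tag{8}$$

**A random walk on the weights.** Condition on the pool. Start from $x^0=w/\tau$ and, with fresh independent signs, set
$$x_i^{t+1}=x_i^t+\tfrac12\sigma_i^t\,x_i^t(1-x_i^t),\qquad t=0,\dots,T-1 .$$
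The coordinates are independent martingales in $[0,1]$, so $\mathbb E|\tau x^t|=1$. Each step satisfies the hypothesis of Lemma 2. Summing over steps and using Jensen's inequality,
$$\mathbb EF(\tau x^T)\ge F(w)-T\big(\eta+\tau+\sqrt{\tau\Lambda/2}\big).\tag{9}$$

The walk quickly approaches $\{0,1\}^n$. For a coordinate with value $x$, put $a=(1-x)/2$ and $a'=x/2$. One step multiplies $\sqrt{x(1-x)}$ by $\sqrt{(1+\sigma a)(1-\sigma a')}$. The square of the mean of this factor is
$$\tfrac14\Big(2-2aa'+2\sqrt{(1-a^2)(1-a'^2)}\Big)\le1-\tfrac14(a+a')^2=\tfrac{15}{16}.$$

Round each $x_i^T$ independently to $B_i\in\{0,1\}$ with mean $x_i^T$. By (1), the expected loss of value is at most
$$\tau\sum_i\mathbb E\,x_i^T(1-x_i^T)\le\tau e^{-T/32}\sum_i\sqrt{x_i^0}\le e^{-T/32}\sqrt{\tau n}\le\epsilon .\tag{10}$$
The last two steps use Cauchy–Schwarz, the bound $\tau n\le2k_0/\epsilon$, and the choice of $T$. Given the pool, the $B_i$ are independent Bernoulli variables with means $w_i/\tau$.

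**Comparison with a sample.** Let $p=N/R\le\epsilon$. Point $i$ of row $j$ is selected, meaning $B_i=1$, with probability $p\,q_j(i)$.

Delete every row with two or more selected points. The expected mass removed from $\tau B$ is at most $\tau Rp^2=p\le\epsilon$. Row $j$ now contributes at most one point, and it contributes point $i$ with probability at most $p\,q_j(i)$. By sometimes adding a point to an empty row, we can make these probabilities exactly $p\,q_j(i)$. Adding points cannot lower $F$.

Now average over the pool. The rows are independent, and each contributes a draw from $P'$ with probability $p$. We obtain $K\sim\mathrm{Bin}(R,p)$ independent draws from $P'$, each of weight $1/N$. Since $\mathbb E(K-N)_+\le\sqrt N$, inequality (1) and an optimal coupling of $P'$ with $P$ give
$$\mathbb EF(\tau B)\le\epsilon+\mathbb EF(P'_N)+N^{-1/2}\le\epsilon+\mathbb EF(P_N)+\beta+N^{-1/2}.\tag{11}$$

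**Conclusion.** Combining (8)–(11), the terms $\beta$ cancel and
$$F(P)-\mathbb EF(P_N)\le4\epsilon+\frac TN+T\sqrt{\frac{\Lambda}{2N}}+\frac1{\sqrt N}\le4\epsilon+3T\sqrt{\frac\Lambda N}.$$
Here we used $\Lambda\ge1$, which holds because $n\ge2$. Finally, $n\le2Nk/\epsilon$ gives $\Lambda\le3k\ln(2kN/\epsilon)$. ∎

## Appendix D. Proof of Lemma 4

**The empirical rule.** Fix $\nu,\mu,r$ as in Definition 2, with $\mu\ne0$. Draw $\omega_1,\dots,\omega_N$ independently from $\mu/|\mu|$, and put $q=\frac{|\mu|}N\sum_i\delta_{\omega_i}$.

Independently replace each $\omega_i$, with probability $|\nu|$, by a draw from $\nu/|\nu|$. The result is an independent sample from $\nu+\mu$. Given the $\omega_i$, its empirical measure has mean $\nu+q$. By concavity,
$$\mathbb EF(\nu+q)\ge F(\nu+\mu)-\Delta(N).$$
Since $\mathbb E\langle r,q-\mu\rangle=0$, some outcome satisfies (4) whenever $\Delta(N)\le\epsilon$.

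**Matching moments.** Suppose a rule has error $\epsilon$ with $n\ge12/\epsilon$ samples. We may assume its output lies in $[0,1]$. Let $N=\lceil Cn\ln(n)/\epsilon\rceil$ and put
$$L=\lceil2\log_2(2n)\rceil,\qquad X=\frac L{4e},\qquad x_0=\frac{2n}N,\qquad \theta=\frac{2L^2x_0}X=\frac{16eLn}N .$$
For large $C$ we have $3\theta+4/N\le2\epsilon/3$. In particular, $\theta\le1$ and $x_0\le X$.

Markov's inequality for polynomials states that $\|u'\|_\infty\le2L^2\|u\|_\infty/X$ on $[0,X]$ when $\deg u\le L$. On these polynomials, the functional $u\mapsto u(0)-u(x_0)$ therefore has norm at most $\theta$. By finite-dimensional duality, it is integration against a finitely supported signed measure $\pi$ on $[0,X]$ with $|\pi_+|+|\pi_-|\le\theta$. Thus
$$\rho_1=\delta_0+\pi_-\qquad\text{and}\qquad\rho_0=\delta_{x_0}+\pi_+$$
have equal moments up to order $L$.

**Two random distributions.** Fix $P$. From $\rho\in\{\rho_0,\rho_1\}$ build a random measure $Q$ as follows. An atom of mass $c$ at $0$ contributes $cP$. An atom of mass $c$ at $x>0$ contributes $\mathrm{Poi}(2nc/x)$ independent draws from $P$, each of weight $x/(2n)$. In both cases the expected mass is $c$. Hence
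$$Q_1=P+Q',\qquad Q_0=\frac KNP_K+Q'',\qquad K\sim\mathrm{Poi}(N),\qquad \mathbb E|Q'|,\ \mathbb E|Q''|\le\theta .$$

Draw a Poisson sample with intensity $2nQ$. By Poisson thinning, it consists of independent draws from $P$ with repetitions. The numbers of draws appearing exactly $j\ge1$ times are independent Poisson variables with means $\frac{2n}{j!}\int e^{-x}x^{j-1}d\rho$.

The total variation distance between the two sample laws is at most the sum of the absolute differences of these means. Expanding $e^{-x}$ and using the matching moments bounds this sum by
$$2n(2+\theta)\sum_{l>L}\frac{(2X)^l}{l!}\le6n\,2^{-L}\le\frac2n .$$

**Applying the rule.** Run the rule on $n$ points chosen at random without replacement from the Poisson sample, and output $0$ if there are too few. Given $Q$, the chosen points are independent draws from $Q/|Q|$. Call the outputs under $Q_1$ and $Q_0$ respectively $Y_1$ and $Y_0$.

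Since $|Q_1|\ge1$, Chebyshev's inequality shows that too few points occur with probability at most $2/n$. Also $F(Q_1/|Q_1|)\ge F(P)-|Q'|$. Thus
$$\mathbb EY_1\ge F(P)-\theta-\epsilon-2/n .$$
With probability at least $1-4/N$, we have $N/2\le K\le2N$. On that event, $F(Q_0/|Q_0|)\le F(P_K)+2|Q''|$. Thus
$$\mathbb EY_0\le\mathbb EF(P_{2N})+2\theta+\epsilon+4/N .$$
The two means differ by at most $2/n$, so $\Delta(2N)\le2\epsilon+3\theta+4/n+4/N\le3\epsilon$. The first part of the proof now gives $h(3\epsilon)\le2N$. ∎

## Appendix E. Proof of Theorem 2

The function $g$ is concave, and changing $\mu$ by total mass $t$ changes it by at most $t$. Assumption 1 gives $g(\mu)\le1-\xi|\mu|$, while $g(0)\ge0$. So $v(A)$ lies in $[0,1]$ and is attained by a measure of mass at most $1/\xi$.

**Part 1.** Let $\mu_S$ attain $v(S_N)$. Then $\mu_S\le\xi^{-1}\sum_{z\in S_N}\delta_z$, so $\mathbb E\mu_S\le(N/\xi)\mathcal D$. By concavity, $\mathbb Ev(S_N)\le g(\mathbb E\mu_S)\le D^\star_{N/\xi}$.

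**Part 2.** Put $k=\kappa(\epsilon)$ and $\Gamma=k\gamma/\epsilon$. Call $A\subseteq\operatorname{supp}\mathcal D$ a *certificate* if $1\le|A|\le k$ and $v(A)\ge D^\star_\gamma-2\epsilon$.

Let $u\ge0$ satisfy $\mathbb E_{\mathcal D}u=1$, and let $U=\{z\in\operatorname{supp}\mathcal D:u(z)\le\gamma/\epsilon\}$. Restricting an optimal measure $\mu\le\gamma\mathcal D$ to $U$ removes mass at most $\epsilon$. Hence $v(U)\ge D^\star_\gamma-\epsilon$. Definition 3, applied to $k$ copies of $U$, gives a certificate $A$ with $\sum_{z\in A}u(z)\le\Gamma$.

The minimax theorem for the payoff $\mathbb I\{z\in A\}/\mathcal D(z)$ now yields a random certificate with
$$\Pr[z\in A]\le\Gamma\,\mathcal D(z)\qquad\text{for all }z .$$
Take independent copies $A_1,\dots,A_k$, and use Definition 3 to choose $y_i\in A_i$ with $v(\{y_1,\dots,y_k\})\ge D^\star_\gamma-3\epsilon$. Let $p$ be the density of $(y_1,\dots,y_k)$ with respect to $\mathcal D^k$. Since the $A_i$ are independent, its marginal density $p_I$ on any set $I$ of coordinates is at most $\Gamma^{|I|}$.

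Let $m=\lceil k\Gamma/\epsilon\rceil$, so that $km\le N$. Arrange $km$ sample points in $k$ rows of length $m$. Let $W$ be the average of $p$ over the $m^k$ choices of one point per row. Then $\mathbb EW=1$. Two choices that use the same position exactly in the rows $I$ contribute $\mathbb E_{\mathcal D^I}p_I^2\le\Gamma^{|I|}$ to the second moment. Thus $\mathbb EW^2\le(1+\Gamma/m)^k$, and
$$\Pr[W>0]\ge1/\mathbb EW^2\ge1-\epsilon .$$
When $W>0$, the sample contains a possible outcome $(y_1,\dots,y_k)$, so $v(S_N)\ge D^\star_\gamma-3\epsilon$. Since $v\ge0$ and $D^\star_\gamma\le1$, part 2 follows.

**Part 3.** Let $k=\lceil N^2/\epsilon\rceil$. Take sets $A_1,\dots,A_k$ that violate Definition 3, and put $t=\min_iv(A_i)$. Let $\mu_i$ attain $v(A_i)$, and choose a distribution $\mathcal D_i$ on $A_i$ with $\mu_i\le\mathcal D_i/\xi$. For $\mathcal D=\frac1k\sum_i\mathcal D_i$, concavity gives
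$$D^\star_{1/\xi}\ge g\Big(\frac1k\sum_i\mu_i\Big)\ge t .$$
With probability at least $1-\epsilon/2$, the $N$ sample points come from distinct components. They then extend to a choice of one point from each $A_i$, so $v(S_N)<t-\epsilon$. Since $0\le v\le1$, we get $\mathbb Ev(S_N)\le t-\epsilon/2$. ∎

## Appendix F. Proof of Theorem 3

**Lower bound.** This is the resampling argument of [7], [9]. Let $m=N_{\rm pred}(\epsilon)$ and $N=\lceil m/\epsilon\rceil$. Draw $N$ points from $P$, and run the learner on $m$ of them chosen uniformly with replacement. Its output $a$ satisfies
$$\mathbb E\langle\varphi(a,\cdot),P_N\rangle\le\mathbb EF(P_N)+\epsilon .$$
Given the chosen indices, at least $N-m$ points are independent of $a$. The left side is therefore at least $(1-m/N)F(P)$. Hence $\Delta(N)\le2\epsilon$, and Lemma 4 gives $h(2\epsilon)\le N$.

**Upper bound.** Let $\eta=5\epsilon$, $N=N_{\rm emp}(\eta)$, and $R=\lceil b/(2\eta^2)\rceil$. By Theorem 1, it suffices to show that $N_{\rm pred}(3\eta)\le RN$.

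Choose a finite set $\mathcal A'\subseteq\mathcal A$ whose loss vectors form an $\eta$-net of all loss vectors in the supremum norm. The randomized rules from $\Omega^{RN}$ to $\mathcal A'$ form a compact convex set. By the minimax theorem, it is enough to achieve average excess risk $3\eta$ under each finitely supported prior on $P$.

Draw $P$ from the prior, and then draw $\omega_1,\omega_2,\dots$ independently from $P$. By exchangeability, the conditional entropies $e_j=H(\omega_{j+1}\,|\,\omega_1,\dots,\omega_j)$ are nonincreasing. They lie in $[0,b]$, so some $j\in\{0,N,\dots,(R-1)N\}$ has $e_j-e_{j+N}\le2\eta^2$.

Given the first $j$ points, let $Q$ be the conditional law of the next point and $\Pi$ the conditional law of the next $N$ points. Every marginal of $\Pi$ equals $Q$, so
$$\mathbb E\,\mathrm{KL}(\Pi\,\|\,Q^N)=Ne_j-\sum_{i=0}^{N-1}e_{j+i}\le2N\eta^2 .$$

Let $X$ be the value of $F$ at the empirical measure of $N$ points. Its differences are bounded by $1/N$. Inequality (5) and the Donsker–Varadhan formula give
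$$\mathbb E_{Q^N}X-\mathbb E_\Pi X\le\sqrt{\mathrm{KL}(\Pi\,\|\,Q^N)/(2N)}.$$
By the choice of $N$, we also have $F(Q)\le\mathbb E_{Q^N}X+\eta$. Averaging over the first $j$ points yields
$$\mathbb EF(Q)\le\mathbb EF(P_N)+2\eta\le\mathbb EF(P)+2\eta .$$

Return the $a\in\mathcal A'$ that minimizes $\langle\varphi(a,\cdot),Q\rangle$. Since $Q$ is the posterior mean of $P$, its average risk is
$$\mathbb E\langle\varphi(a,\cdot),Q\rangle\le\mathbb EF(Q)+\eta\le\mathbb EF(P)+3\eta .\qquad ∎$$
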